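\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bt}{\mathbf t}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\hm}{\widehat m}

\title{\bf Multi-Source Prediction-Powered Inference without Shift Assumptions:
Optimal Volume and an Exact $p^{3/4}$ Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

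\begin{document}
\maketitle

\begin{abstract}
Multi-source prediction-powered inference reduces the volume of a confidence
region by borrowing pseudo-labeled data. It relies on an alignment assumption:
each source follows the target distribution, or differs from it by a density
ratio or transport map that is known almost exactly. We determine what this
assumption is worth when a parameter is estimated in each of $p$ strata from
samples of fixed size. We allow regions of any shape and impose no parametric
model. If every stratum has two labeled observations and two observations from
each source, then one region, valid in finite samples under arbitrary shifts,
matches the volume of the best region that is told the alignment, up to a factor
$e^{o(p)}$. One observation is not enough. For categorical data, the remaining
price in log-volume is given by a finite-dimensional convex program and is
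$O(p^{3/4}\log p)$ for a general estimand. For probability tables we find it
exactly: the largest limiting probability of paying at most $xp^{3/4}$ is
$\Phi(x^2/\kappa^2-z_\alpha)$, with an explicit constant $\kappa>0$.
\end{abstract}

\section{Introduction}

Reliable labels are often scarce, while related unlabeled datasets and
pretrained predictors are plentiful. Prediction-powered inference
\citep[PPI,][]{ppi,ppipp} uses a small labeled sample to correct what the
predictors say about a large unlabeled one. \citet{mppi} extend it to several
sources. Their method, MPPI, weights the corrected risks so as to minimize the
volume of the confidence region. They treat homogeneous sources, covariate shift
and domain shift, and prove optimality within their class of weights.

All three settings require the sources to be \emph{aligned} with the target by
the identity, a density ratio or a transport map. If the ratio or map is
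estimated, the resulting bias must be $o_p(N^{-1/2})$ for a sample of size $N$
(their Assumptions 7 and 11). This is below the sampling error of the data used
to estimate it. For a single parameter, some assumption of this kind is
unavoidable, since valid intervals cannot adapt to an unknown source bias
\citep{czy}. Volume, however, is a criterion for many parameters, such as the
prevalence of a condition in every county. This suggests the following question.

\medskip
\textit{How much larger must a confidence region be if it is to remain valid
when the sources are not aligned with the target?}
\medskip

We answer it for $p$ independent strata, each with $n$ labeled observations and
$N_s$ unlabeled observations from source $s$, as $p\to\infty$. The benchmark is
the smallest region of any shape that is told the correct alignment and needs to
be valid only under it. The answer has three parts.

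First, if $n\ge2$ and all $N_s\ge2$, the alignment has no value at first order.
A single region that is valid under all shifts comes within $o(p)$ of the
benchmark log-volume. It estimates no density ratio or transport map, and these
need not be smooth (Theorems~\ref{t:first} and~\ref{t:free}). If $n=1$ or some
$N_s=1$, the loss can be of order $p$ (Theorem~\ref{t:one}).

Second, for categorical data we characterize the next term of the optimal
log-volume, for every estimand and every pattern of shifts. It is the value of a
finite-dimensional convex program, with sharp constants whenever it exceeds
$\sqrt p$ by more than logarithmic factors (Theorem~\ref{t:mod}).

Third, we evaluate this program for aligned sources (Theorem~\ref{t:price}). The
price of giving up the assumption is $O(p^{3/4}\log p)$ in general. When the
estimand is the table of cell probabilities, the price is exactly of order
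$p^{3/4}$, and we obtain its optimal limiting distribution
(Corollary~\ref{c:law}). The exponent $3/4$ differs from the $1/2$ suggested by
the Gaussian theory of confidence balls.

That theory is the closest earlier work. It goes back to \citet{stein},
\citet{li89} and \citet{beran}; see \citet{efron} for minimum volume. The recent
preprint \citet{balls} finds sharp radii of honest balls for a Gaussian mean
when auxiliary studies have unknown bias. \citet{mengli} give lower bounds for
honest inference with heterogeneous sources, and \citet{kania} study
high-dimensional Gaussian testing with predictions of unknown accuracy.
\citet{pas} introduce PPI for many parallel problems, for point estimation and
with homogeneous unlabeled data. \citet{kimsen} optimize empirical Bayes sets
under marginal coverage, whereas we require joint coverage at every parameter
value. To our knowledge, none of these works gives the smallest volume in a
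distribution-free model or the price of an alignment assumption.

Several of our tools are borrowed. Theorem~\ref{t:first} adapts typical sets and
the information-density converse \citep{cover,verdu}, and its region resembles
the $F$-localization of \citet{iw}. The statistic behind Theorem~\ref{t:free} is
an unbiased discrepancy estimate as in \citet{gretton}; \citet{garg} also
separate one sample per distribution from two, in distribution testing.
Theorem~\ref{t:mod} is an analogue for volume of the modulus theory of
\citet{dl} and \citet{pw}. The undetectable scale $p^{-1/4}$ is familiar from
mixture models \citep{chen95}.

Section~\ref{s:model} sets up the model. Section~\ref{s:first} treats the
leading term of the log-volume, and Section~\ref{s:second} the price of dropping
alignment. Section~\ref{s:disc} discusses the scope of the results. All proofs
are in the Appendix.

\section{Model Setup}\label{s:model}

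A stratum has a \emph{state} $u=(P,Q_1,\ldots,Q_S)$. Its data $W\in\cW$ consist
of $n$ labeled observations $(X_i,Y_i)\sim P$ on $\cX\times\cY$ and, for each
source $s$, of $N_s$ unlabeled observations $Z_{si}\sim Q_s$ on $\cX_s$, all
independent. Write $K_u$ for the law of $W$ and $\theta(u)=\theta(P)\in\R^d$ for
the estimand. Pseudo-labels are functions of these records. If a source releases
only pseudo-labels, $\cX_s$ is the label space. We observe independent
$W_j\sim K_{u_j}$ for $j=1,\ldots,p$, and seek a region for
$\bm\theta=(\theta(u_1),\ldots,\theta(u_p))$. The numbers $n,N_s,S,d$ are fixed,
and $p\ge2$.

\begin{assumption}\label{a:compact}
The spaces $\cX,\cY,\cX_s$ are compact metric spaces. The target law belongs to
a weakly closed set $\cP$, on which $\theta$ is weakly continuous, and
$\Theta=\theta(\cP)$ has positive volume.
\end{assumption}

Assumption~\ref{a:compact} is in force throughout. It allows $\cP$ to contain
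all laws. It covers means, and more generally M-estimands with a continuous loss
and a unique minimizer in a compact set. Let $\cU$ be the compact set of all
states with $P\in\cP$ and \emph{arbitrary} $Q_1,\ldots,Q_S$.

Fix $\alpha\in(0,1/2]$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is
the standard normal distribution function. A jointly measurable region
$\cC_p\subset\Theta^p$ is \emph{valid on} $\cV\subset\cU$ if
\[
\Pr(\bm\theta\in\cC_p)\ge1-\alpha\qquad\text{for all }u_1,\ldots,u_p\in\cV .
\]

An \emph{alignment} is a set $\cU_0\subset\cU$ defined by countably many
equations
\begin{equation}\label{e:align}
\iint\eta(x,z)\,dP_X(x)\,dQ_s(z)=0 ,
\end{equation}
each with its own source $s$ and bounded Borel function $\eta$. Let $A$ range
over a countable algebra generating the Borel sets. Homogeneity corresponds to
$\eta=1_A(x)-1_A(z)$. Domain shift with transport map $T$ corresponds to
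$\eta=1_A(x)-1_A(T(z))$. Covariate shift, $dP_X\propto\varrho\,dQ_s$ with
$\varrho>0$, corresponds to
\[
\eta(x,z)=\frac{\varrho(z)\{1_A(x)-1_A(z)\}}{\{1+\varrho(x)\}\{1+\varrho(z)\}} .
\]
Thus \eqref{e:align} includes the three settings of \citet{mppi}, with $T$ and
$\varrho$ only required to be measurable.

Validity concerns fixed states. To compare volumes, we draw the states
independently from a distribution $G$ on $\cU$, which we call a prior. Let $J_G$
be the resulting law of $(\theta(u),W)$ and $m_G$ the law of $W$. For a law $J$
on $\Theta\times\cW$ with second marginal $J_W$, let
\[
h(J)=-\mathrm{KL}(J\,\|\,\mathrm{Leb}\otimes J_W)\in[-\infty,\log\Vol(\Theta)]
\]
be the conditional differential entropy of $\theta$ given $W$. Define
\[
H(m;\cV)=\sup\{h(J_G):G(\cV)=1,\ m_G=m\},
\]
and abbreviate $H(m)=H(m;\cU)$ and $H_0(m)=H(m;\cU_0)$. The supremum is needed
because samples of fixed size do not identify $G$.

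\section{Inference under Arbitrary Shift}\label{s:first}

\subsection{Methodology}

The set $\cJ=\{J_G:G(\cU)=1\}$ is convex and weakly compact. Choose continuous
functions $\phi_i:\Theta\times\cW\to[0,1]$, $i\ge1$, with dense linear span, and
put $\rho(J,J')^2=\sum_i2^{-i}(J\phi_i-J'\phi_i)^2$. For a candidate
$\bt=(t_1,\ldots,t_p)$, let $\widehat J_\bt$ be the empirical law of the pairs
$(t_j,W_j)$. We keep the candidate if this law is nearly one that the model can
produce:
\[
\cC_p^*=\bigl\{\bt\in\Theta^p:\rho(\widehat J_\bt,\cJ)^2\le1/(4\alpha p)\bigr\}.
\]
No alignment enters this definition.

\subsection{Theoretical Properties}

\begin{theorem}\label{t:first}
Let the states be i.i.d.\ from a prior $G$, and let $m=m_G$.
\begin{enumerate}
\item[(i)] The region $\cC_p^*$ is valid on $\cU$ for every $p$, and
$\limsup p^{-1}\log\Vol(\cC_p^*)\le H(m)$ almost surely.
\item[(ii)] If $\cC_p$ is valid on a Borel set $\cV$ and $v<H(m;\cV)$, then
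$\limsup\Pr\{\log\Vol(\cC_p)\le pv\}\le\alpha$.
\end{enumerate}
\end{theorem}

Theorem~\ref{t:first} identifies $H(m)$ as the optimal log-volume per stratum.
The probability $\alpha$ in (ii) cannot be removed, because a valid region may
be empty that often. Part (ii) also shows that a region that is told the
alignment cannot improve on $H_0(m)$. The two quantities turn out to be equal.

\begin{theorem}\label{t:free}
Suppose that $n\ge2$ and $N_s\ge2$ for all $s$. For every alignment $\cU_0$ and
every prior $G$ on $\cU_0$, we have $H(m_G)=H_0(m_G)$.
\end{theorem}

The one region $\cC_p^*$ therefore matches, at first order, the best region for
every density ratio and every transport map simultaneously. Two observations say
almost nothing about whether a given stratum is aligned. They do give an
unbiased estimate of its squared misalignment, and these estimates can be
averaged over strata.

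\subsection{Comparison with MPPI}

For the mean $\theta=\E Y$ of a real label, MPPI with weights $\lambda_s$ has
the form
$\widehat\theta_\lambda=\bar Y-\sum_s\lambda_s(\bar f_s-\widetilde f_s)$. Here
$\bar f_s$ is the target average of a bounded pseudo-label, and $\widetilde f_s$
is a bounded statistic of source $s$, such as a reweighted or transported
average.

\begin{corollary}\label{c:mppi}
If $n\ge2$, then for every prior $G$, aligned or not,
\[
H(m_G)\le\inf_\lambda\tfrac12\log\bigl\{2\pi e\,
\E_G(\widehat\theta_\lambda-\theta)^2\bigr\}.
\]
\end{corollary}

The right side is the limiting log-volume per stratum of a ball around the MPPI
estimator, with oracle weights and oracle radius. The next example shows how
large the gain can be, and why the second label matters.

\begin{example}
Let $X=Y\in\{0,1\}$, with the perfect predictor $f(x)=x$ and one homogeneous
source of size $N$. Let $\theta$ be uniform on $[1/4,3/4]$. If $n=2$,
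Corollary~\ref{c:mppi} gives $H(m)\le\frac12\log\{\pi e/(2N)\}$. The region
shrinks at the source rate $N^{-1/2}$ per stratum, although its validity does
not depend on the source. If $n=1$, the same $m$ arises when the source mean $q$
is uniform on $[1/4,3/4]$ and $\theta$ is uniform on $[q-1/4,q+1/4]$. Then
$H(m)\ge h(\theta\mid q)-\log2=-\log4$ for every $N$.
\end{example}

\section{The Price of Dropping Alignment}\label{s:second}

\begin{assumption}\label{a:finite}
The spaces $\cX,\cY,\cX_s$ are finite.
\end{assumption}

Assumption~\ref{a:finite} is in force in this section. It covers class labels,
categorical covariates and binned predictions. We view laws and statistics as
vectors in $\R^{\cW}$, so that $k\cdot c$ is the mean of $c(W)$ under $k$. We
write $|\cdot|$ for the Euclidean norm, $\Ent$ for Shannon entropy and $\hm$ for
the empirical law of $W_1,\ldots,W_p$.

\subsection{Methodology}

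Let $\cK_t$ be the convex hull of $\{K_u:u\in\cU,\ \theta(u)=t\}$. For
$c\in\R^\cW$, define
\[
\Gamma_c(t)=\max_{k\in\cK_t}\{\Ent(k)+k\cdot c\},\qquad
\Lambda(c)=\log\int_\Theta e^{\Gamma_c(t)}dt ,
\]
and let $k_t^c$ be the maximizer. Let $\mathcal A_p$ be the set of vectors with
entries in $p^{-1}\mathbb Z\cap[-p,p]$, and put
$R_p=\log(p+1)\{(p/2)\log(p|\mathcal A_p|/\alpha)\}^{1/2}$. Given a lower
confidence bound $B$ for $\sum_jK_{u_j}\cdot c$, we use the region
\begin{equation}\label{e:region}
\cC(c,B)=\Bigl\{\bt\in\Theta^p:
-\sum_{j=1}^p\bigl[\log\{k^c_{t_j}(W_j)+1/p\}+\Gamma_c(t_j)\bigr]\le R_p-B\Bigr\}.
\end{equation}
The vector $c$ plays the role of the MPPI weights. To avoid choosing it, we
intersect over the grid:
\[
\cC_p^\dagger=\bigcap_{c\in\mathcal A_p}
\cC\Bigl(c,\ p\,\hm\cdot c-|c|\sqrt{2p/\alpha}\Bigr).
\]
This region uses neither $G$ nor an alignment.

\subsection{Theoretical Properties}

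For a law $m$ with full support, let $\|c\|_m^2=\sum_wm(w)c(w)^2$. The following
convex program governs the volume beyond first order:
\begin{equation}\label{e:F}
F(\epsilon)=\inf_{c\in\R^\cW}\{\Lambda(c)-m\cdot c+\epsilon\|c\|_m\}-\Ent(m).
\end{equation}
Put $\Delta_p(\zeta)=p\{F(\zeta/\sqrt p)-H(m)\}$, which is nonnegative, and
$r_p=\sqrt p\,\log^2p$.

\begin{theorem}\label{t:mod}
Let the states be i.i.d.\ from $G$. Suppose that $m=m_G$ has full support and
$H(m)>-\infty$. Fix $\zeta>0$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] Every sequence of regions valid on $\cU$ satisfies
\[
\limsup\Pr\{\log\Vol(\cC_p)\le pH(m)+(1-\delta)\Delta_p(\zeta)-r_p\}
\le\Phi(\zeta-z_\alpha).
\]
\item[(ii)] Some sequence of regions valid on $\cU$, depending on $m$, $\zeta$
and $\delta$, satisfies
\[
\liminf\Pr\{\log\Vol(\cC_p)\le pH(m)+(1+\delta)\Delta_p(\zeta)+r_p\}
\ge\Phi(\zeta-z_\alpha).
\]
\item[(iii)] The region $\cC_p^\dagger$ is valid on $\cU$ for every $p$, and
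$\log\Vol(\cC^\dagger_p)\le pH(m)+O_p(\Delta_p(1)+r_p)$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) determine the second-order term, including its constant,
whenever it is of larger order than $r_p$. Part (iii) shows that one region
attains its order for all $m$. The sources may be shifted in any way. We now
evaluate \eqref{e:F} when they are in fact aligned.

\begin{assumption}\label{a:aligned}
The set $\cU_0$ consists of the states with $Q_s=q_s(P)$ for all $s$, where
\[
q_s(P)(z)=\frac{\E_P[\omega_s(X)1\{\tau_s(X)=z\}]}{\E_P\,\omega_s(X)} ,
\]
$\omega_s>0$, $\tau_s:\cX\to\cX_s$ is onto, and $|\cX_s|\ge2$. The prior $G$ is
supported on $\cU_0$. Under $G$, the law $P$ has a Lebesgue density on the
simplex, and $\theta(P)$ has a Lebesgue density on $\R^d$.
\end{assumption}

The weight $\omega_s$ describes covariate shift. The map $\tau_s$ describes a
transport or the release of pseudo-labels. This is an alignment in the sense of
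\eqref{e:align}, with
$\eta_{sz'}(x,z)=\omega_s(x)[1\{\tau_s(x)=z'\}-1\{z=z'\}]$, and $m=m_G$ has full
support. Replacing $\cU$ by $\cU_0$ in the definitions above gives $\cK^0_t$,
$\Gamma^0_c$, $\Lambda^0$ and $F_0$. Theorem~\ref{t:mod} holds for them, with
$\cU_0$ and $H_0$, by the same proof. Lemma~\ref{l:dual} shows that
$\Lambda^0(c)-m\cdot c$ has a minimizer, which we denote by $a$.

The \emph{shift} of a state is $b=(Q_s-q_s(P))_{s\le S}$. It lies in the space
$\mathbb B$ of vectors whose $S$ blocks each sum to zero. Define
\[
\Psi_0=\{\phi\in\R^\cW:K_u\cdot\phi=0\text{ on }\cU_0\},\qquad
\Psi_+=\{\psi\in\Psi_0:K_u\cdot\psi\ge0\text{ on }\cU\}.
\]
Call $\psi\in\Psi_+$ \emph{strict} if $K_u\cdot\psi\ge c_0|b|^2$ on $\cU$ for
some $c_0>0$. When $n,N_s\ge2$, a strict statistic is
\begin{equation}\label{e:psi}
\psi^\circ(W)=\sum_{s}\sum_{z'\in\cX_s}
\eta_{sz'}(X_1,Z_{s1})\,\eta_{sz'}(X_2,Z_{s2}),
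\end{equation}
since its mean is $\sum_s\{\E_P\,\omega_s(X)\}^2|b_s|^2$.

In the \emph{table model}, $\cP$ is a compact convex subset of the open simplex
with nonempty interior, and $\theta(P)=t$ lists all cell probabilities but one.
We then write $K_{t,b}$ for $K_u$ and $k_t=K_{t,0}$. For $\phi\in\R^\cW$, define
$\dot\phi(t)\in\mathbb B$ and a symmetric operator $A_\phi(t)$ on $\mathbb B$ by
\[
K_{t,b}\cdot\phi=k_t\cdot\phi+\dot\phi(t)^\top b+b^\top A_\phi(t)b+O(|b|^3).
\]
Let $g(t)=\exp\{\Gamma_a^0(t)-\Lambda^0(a)\}$, a probability density on
$\Theta$. Let $\ell(t)$ be the projection on $\mathbb B$ of
$\dot a(t)-(N_s\log q_s(t))_{s\le S}$. Define
\begin{equation}\label{e:kappa}
I_\psi=\min_{\phi\in\Psi_0}\int_\Theta
(\ell+\dot\phi)^\top A_\psi^{-1}(\ell+\dot\phi)\,g\,dt,\qquad
\kappa^2=\inf_{\psi\text{ strict}}\|\psi\|_m\,I_\psi .
\end{equation}

\begin{theorem}\label{t:price}
Suppose that Assumption~\ref{a:aligned} holds, $n\ge2$ and all $N_s\ge2$. Then
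$H(m)=H_0(m)$ is finite, and as $\epsilon\downarrow0$:
\begin{enumerate}
\item[(i)] $F_0(\epsilon)=H_0(m)+O(\epsilon)$ and
$F(\epsilon)=H_0(m)+O\{\sqrt\epsilon\log(1/\epsilon)\}$.
\item[(ii)] In the table model, $0<\kappa<\infty$ and
$F(\epsilon)=H_0(m)+\kappa\sqrt\epsilon+o(\sqrt\epsilon)$.
\end{enumerate}
\end{theorem}

By Theorems~\ref{t:mod} and~\ref{t:price}(i), the best log-volume for a region
that may assume alignment is $pH_0(m)+O(r_p)$. Without that assumption,
$\cC_p^\dagger$ exceeds it by at most $O_p(p^{3/4}\log p)$. For tables the
logarithm disappears and the price is exact.

\begin{corollary}\label{c:law}
Under the conditions of Theorem~\ref{t:price}(ii), for every $x>0$,
\[
\sup_{(\cC_p)}\ \limsup_{p\to\infty}\
\Pr\bigl\{\log\Vol(\cC_p)\le pH_0(m)+xp^{3/4}\bigr\}
=\Phi\bigl(x^2/\kappa^2-z_\alpha\bigr),
\]
where the supremum is over all sequences of regions valid on $\cU$.
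\end{corollary}

The right side is the distribution function of $\kappa\sqrt{(Z+z_\alpha)_+}$ for
a standard normal $Z$. The exponent has a simple explanation. The mean squared
shift is estimated with error $p^{-1/2}$, so shifts of size $p^{-1/4}$ cannot be
excluded. In a ball around a Gaussian estimator, bias enters through its square,
and such shifts cost $p^{1/2}$. Here they also change the expected
log-likelihood linearly, through $\log q_s(t)$. No statistic estimates that
linear term without bias, so the cost is $p\cdot p^{-1/4}$. The constant
$\kappa$ measures the part that cannot be estimated.

Finally, both sample size conditions are necessary.

\begin{theorem}\label{t:one}
In the table model under Assumption~\ref{a:aligned}, if $n=1$ or some $N_s=1$,
then $H(m)>H_0(m)$.
\end{theorem}

In these cases, by Theorem~\ref{t:first}, dropping the alignment multiplies the
volume by a factor that is exponential in $p$.

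\section{Discussion}\label{s:disc}

\subsection{Scope of the Results}

An alignment assumption can be replaced by evidence from the data once each
stratum has two observations from every sample. This conclusion concerns the
joint volume for many independent strata with a common alignment. It does not
give shorter intervals for a prespecified stratum, and it does not apply to the
fixed-dimensional regime of \citet{mppi}. We give no rate on general covariate
spaces. On finite spaces, the constants depend on $|\cW|$. The regions establish
what is attainable, and we make no claim about their computational cost or their
size for moderate $p$.

\subsection{Future Work}

For estimands with nuisance parameters, Theorem~\ref{t:mod} gives the price
through \eqref{e:F}, but we have not found a formula like \eqref{e:kappa}. It is
also open how the price changes when $n$ and $N_s$ grow with $p$, and what
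replaces $H(m)$ when the strata are dependent.

\appendix
\section{Proofs}

Throughout, $C$ denotes a constant that does not depend on $p$, $\epsilon$, $M$,
$t$ or the states.

\subsection{Proofs for Section~\ref{s:first}}

\begin{lemma}\label{l:conv}
Let $\cC_p$ be valid on $\cV$. Let the states be i.i.d.\ from a prior on $\cV$
under which $\theta$ has conditional density $f(t\mid w)$ given $W=w$. For all
real $v$ and $y$,
\[
\Pr\{\log\Vol(\cC_p)\le v\}\le\alpha+e^{-y}
+\Pr\Bigl\{-\sum_j\log f(\theta_j\mid W_j)<v+y\Bigr\}.
\]
\end{lemma}

\begin{proof}
Noncoverage has probability at most $\alpha$. Suppose that
$\Vol(\cC_p)\le e^v$. Given the data, the points of $\cC_p$ where
$\prod_jf(t_j\mid W_j)\le e^{-v-y}$ have total probability at most $e^{-y}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:first}]
(i) Let $\bar G$ be the empirical law of fixed states $u_1,\ldots,u_p$. Each
$\widehat J_{\bm\theta}\phi_i$ has mean $J_{\bar G}\phi_i$ and variance at most
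$1/(4p)$. Markov's inequality gives validity.

Almost surely the empirical law of the $W_j$ converges weakly to $m$. Fix such a
data sequence, and consider those $p$ with $\Vol(\cC_p^*)>0$. Let $\mathbf T$ be
uniform on $\cC_p^*$, and put
$J_p=\E\widehat J_{\mathbf T}=p^{-1}\sum_j\mathrm{Law}(T_j)\otimes\delta_{W_j}$.
Entropy is subadditive and concave, so
\[
\log\Vol(\cC_p^*)=h(\mathbf T)\le\sum_jh(T_j)\le p\,h(J_p).
\]
Since $\cJ$ is convex, so is $\rho(\cdot,\cJ)$, and Jensen's inequality gives
$\rho(J_p,\cJ)\to0$. The metric $\rho$ induces weak convergence, and
$\Theta\times\cW$ is compact. Hence every subsequence of $(J_p)$ has a further
subsequence converging to some $J\in\cJ$ with $J_W=m$. Relative entropy is
jointly lower semicontinuous under weak convergence
\citep[Lemma 1.4.3]{de}. Along that subsequence,
$\limsup h(J_p)\le h(J)\le H(m)$.

(ii) Choose a prior $G'$ on $\cV$ with $m_{G'}=m$ and $h(J_{G'})>v$. The data
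have the same law under $G$ and $G'$. Apply Lemma~\ref{l:conv} to $G'$, with
level $pv$ and $y=\sqrt p$, and use the law of large numbers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:free}]
For each equation in \eqref{e:align} and every state,
\[
\E_u\{\eta(X_1,Z_{s1})\,\eta(X_2,Z_{s2})\}
=\Bigl(\iint\eta\,dP_X\,dQ_s\Bigr)^2 .
\]
The statistic on the left has mean zero under $m_G$. If $m_{G'}=m_G$, the right
side therefore vanishes $G'$-almost surely. There are countably many equations,
so $G'(\cU_0)=1$. The two suprema thus run over the same priors.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:mppi}]
We have $\E\theta^2=\E Y_1Y_2$. Each term of $\widehat\theta_\lambda$ involves
at most one target observation. In $\E(\theta\widehat\theta_\lambda)$ we may
therefore replace $\theta$, term by term, by the label of a different
observation. So $\E_{G'}(\widehat\theta_\lambda-\theta)^2$ depends only on
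$m_{G'}$. Now use $h(\theta\mid W)\le h(\theta-\widehat\theta_\lambda)$ and the
Gaussian maximum entropy bound.
\end{proof}

\subsection{Duality}

\begin{lemma}\label{l:dual}
Let Assumption~\ref{a:finite} hold. Statements (a)--(c) hold for $\cU$, and for
$\cU_0$ with the corresponding definitions.
\begin{enumerate}
\item[(a)] For $k\in\cK_t$, we have $k\cdot(c-\log k_t^c)\le\Gamma_c(t)$.
\item[(b)] For every prior $G'$, we have
$h(J_{G'})+\Ent(m_{G'})\le\Lambda(c)-m_{G'}\cdot c$.
\item[(c)] Put $g_c=e^{\Gamma_c-\Lambda(c)}$. The law $J_c$ with density
$g_c(t)k_t^c(w)$ comes from a prior, has marginal $m_c=\nabla\Lambda(c)$, and
gives equality in (b).
\item[(d)] Under Assumption~\ref{a:aligned}, $\Lambda^0(c)-m\cdot c$ has a
minimizer $a$, and $H_0(m)=\Lambda^0(a)-m\cdot a-\Ent(m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The derivative of the objective at $k_t^c$ in the direction $k-k_t^c$ is
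nonpositive. This forces $k\ll k_t^c$ and gives the inequality.

(b) The left side equals $h(\theta)+\E\Ent(k_\theta)$, where $k_t\in\cK_t$ is
the law of $W$ given $\theta=t$. This is at most
$h(\theta)+\E\Gamma_c(\theta)-m_{G'}\cdot c$. Gibbs' inequality gives
$h(\theta)+\E\Gamma_c(\theta)\le\Lambda(c)$.

(c) The function $\Gamma_c$ is bounded and upper semicontinuous in $t$. The
maximizer is unique by strict concavity, so $k_t^c=\nabla_c\Gamma_c(t)$, which
is Borel in $t$. Differentiating under the integral gives the marginal. Both
inequalities in (b) are equalities for $J_c$. Finally, for continuous $\phi$ we
have $J_c\phi\le\max_uK_u\cdot\phi(\theta(u),\cdot)$. Hence no continuous
function separates $J_c$ from the compact convex set of laws $J_{G'}$, and $J_c$
belongs to it.

(d) Let $\mathcal N$ be the space of $v$ for which $K_u\cdot v$ is constant on
$\cU_0$. The objective is invariant under translation by $\mathcal N$. If
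$v\notin\mathcal N$, then $K_u\cdot v$ is a nonconstant rational function of $P$
on $\cU_0$, so it is not $G$-almost surely constant. Thus
$G(K_u\cdot v>m\cdot v+\delta)>0$ for some $\delta>0$. Since $\theta$ has a
density, $\max_{k\in\cK_t^0}k\cdot v>m\cdot v+\delta$ on a set of $t$ of
positive volume. The objective therefore tends to infinity along the ray through
$v$. Being convex, it attains its minimum on $\mathcal N^\perp$. At the
minimizer $\nabla\Lambda^0(a)=m$, and (b) and (c) give the formula.
\end{proof}

\subsection{Proof of Theorem~\ref{t:mod}}

Let $\|v\|_*^2=\sum_wv(w)^2/m(w)$ be the norm dual to $\|\cdot\|_m$. Put
$\epsilon=\zeta/\sqrt p$ and $\Delta=\Delta_p(\zeta)$. By
Lemma~\ref{l:dual}(b), $\Lambda(c)-m\cdot c-\Ent(m)\ge H(m)$ for all $c$. Hence
\eqref{e:F} has a minimizer $c=c_p$, and
\begin{equation}\label{e:cnorm}
\zeta\sqrt p\,\|c\|_m\le\Delta\le Cp .
\end{equation}
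The upper bound follows by taking $c=0$ in \eqref{e:F}. Adding a constant to $c$
changes only the norm term, so $m\cdot c=0$.

\medskip\noindent\emph{Part (i).}
The optimality condition at $c$ gives $\|m_c-m\|_*\le\epsilon$ and
$(m_c-m)\cdot c=-\epsilon\|c\|_m$. By Lemma~\ref{l:dual}(c),
$h(J_c)+\Ent(m_c)=F(\epsilon)+\Ent(m)$. Therefore
\[
p\,h(J_c)=pH(m)+\Delta+O(\sqrt p).
\]
Under $J_c$, the conditional density is $f(t\mid w)=g_c(t)k_t^c(w)/m_c(w)$. The
variables $\log k_\theta^c(W)$ and $\log m_c(W)$ have bounded second moments.
Also $|\log g_c|\le C(1+\|c\|_m)$. Moreover $\E|\log g_c(\theta)|\le C$, because
$h(g_c)\ge h(J_c)\ge-C$ and $\int g_c(\log g_c)_-\le\Vol(\Theta)$. Thus
$\mathrm{var}\{\log f(\theta\mid W)\}\le C(1+\|c\|_m)$. By \eqref{e:cnorm},
$\sum_j\log f(\theta_j\mid W_j)$ has standard deviation at most
$C(p+\sqrt p\,\Delta)^{1/2}=o(\delta\Delta+r_p)$.

Let $E_p$ be the event in (i). Lemma~\ref{l:conv} with
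$y=(\delta\Delta+r_p)/2$, and Chebyshev's inequality, give
$m_c^{\otimes p}(E_p)\le\alpha+o(1)$. Pass to a subsequence along which
$\sqrt p\,\|m_c-m\|_*\to\zeta'\le\zeta$. Since $\cW$ is finite, the
log-likelihood ratio of $m_c^{\otimes p}$ to $m^{\otimes p}$ converges under
$m^{\otimes p}$ to $N(-\zeta'^2/2,\zeta'^2)$. The Neyman--Pearson lemma gives
$\limsup m^{\otimes p}(E_p)\le\Phi(\zeta'-z_\alpha)$, which proves (i).

\medskip\noindent\emph{Two facts about \eqref{e:region}.}
Fix the states and any vector $c$, and put $\bar m=p^{-1}\sum_jK_{u_j}$. At
$\bt=\bm\theta$, the left side of the inequality in \eqref{e:region} has mean at
most $-p\,\bar m\cdot c$, by Lemma~\ref{l:dual}(a). Its summands are independent
and have range at most $\log(p+1)$. By Hoeffding's inequality, for any statistic
$B$,
\begin{equation}\label{e:cover}
\Pr\{\bm\theta\notin\cC(c,B),\ B\le p\,\bar m\cdot c\}
\le\alpha/(p|\mathcal A_p|).
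\end{equation}
Next, bounding the indicator of the region by an exponential gives
\[
\Vol\cC(c,B)\le e^{R_p-B+p\Lambda(c)}\prod_j\{m_c(W_j)+1/p\}.
\]
The vector $m_c+1/p$ has total mass $1+|\cW|/p$. Gibbs' inequality yields
\begin{equation}\label{e:vol}
\log\Vol\cC(c,B)\le p\Lambda(c)-B-p\Ent(\hm)+R_p+|\cW| .
\end{equation}
Here $R_p=o(r_p)$, and $p\Ent(\hm)=p\Ent(m)+O_p(\sqrt p)$ under $G$. We also use
$\E|\hm-\bar m|^2\le1/p$ for fixed states.

\medskip\noindent\emph{Part (ii).}
Take the minimizer $c$ and $z=z_\alpha+\delta\zeta>0$. Put
$B=p\,\hm\cdot c-z\sqrt p\,\|c\|_m$ if $|\hm-m|\le p^{-1/4}$, and $B=-\infty$
otherwise. We claim that, uniformly over states,
\[
\Pr(B>p\,\bar m\cdot c)\le1-\Phi(z)+o(1).
\]
This is trivial if $c=0$. If $|\bar m-m|>2p^{-1/4}$, then $B$ is finite with
probability at most $p^{-1/2}$. Otherwise, the variables $c(W_j)/\|c\|_m$ are
uniformly bounded, and their sum has variance $V\le p\{1+O(p^{-1/4})\}$. The
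claim follows from the Berry--Esseen theorem if $V\ge\sqrt p$, and from
Chebyshev's inequality if not. By \eqref{e:cover}, $\cC(c,B)$ is valid for all
large $p$. For the remaining $p$ we use $\Theta^p$.

Under $G$, the central limit theorem shows that
$-p\,\hm\cdot c\le(\zeta-z_\alpha)\sqrt p\,\|c\|_m$ and $B$ is finite with
probability at least $\Phi(\zeta-z_\alpha)-o(1)$. On this event, \eqref{e:vol}
and \eqref{e:cnorm} give
\[
\log\Vol\cC(c,B)\le pF(\epsilon)+\delta\zeta\sqrt p\,\|c\|_m+o_p(r_p)
\le pH(m)+(1+\delta)\Delta+o_p(r_p).
\]

\medskip\noindent\emph{Part (iii).}
With probability at least $1-\alpha/2$, we have
$|\hm-\bar m|\le\{2/(\alpha p)\}^{1/2}$, and then all the lower bounds in
$\cC_p^\dagger$ hold. A union bound in \eqref{e:cover} proves validity. Let $c$
be the minimizer for $\zeta=1$. By \eqref{e:cnorm}, for large $p$ some point of
$\mathcal A_p$ is within $1/p$ of $c$ in every entry. The function $\Lambda$ is
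$1$-Lipschitz in the maximum norm. Applying \eqref{e:vol} at that point gives
\[
\log\Vol(\cC_p^\dagger)\le pH(m)+\Delta_p(1)+O_p(\sqrt p\,\|c\|_m)+o_p(r_p),
\]
and \eqref{e:cnorm} completes the proof. \qed

\subsection{Proof of Theorem~\ref{t:price}(i)}

Theorem~\ref{t:free} and Lemma~\ref{l:dual}(d) show that $H(m)=H_0(m)$ is
finite. Both $F$ and $F_0$ are at least this value. Taking $c=a$ gives
$F_0(\epsilon)\le H_0(m)+\epsilon\|a\|_m$.

Let $k\in\cK_t$ be a mixture of laws $K_u$, and let $\sigma^2$ be the mean of
$|b|^2$ in this mixture. Replacing each $Q_s$ by $q_s(P)$ gives $k^0\in\cK_t^0$
with $|k-k^0|\le C\sigma$. Hence
$\Ent(k)+k\cdot a\le\Gamma_a^0(t)+C\sigma\log(2+1/\sigma)$. Also
$k\cdot\psi^\circ\ge c_0\sigma^2$, with $\psi^\circ$ from \eqref{e:psi}. For
$M\ge2$, it follows that
\[
\Gamma_{a-M\psi^\circ}(t)-\Gamma_a^0(t)
\le\sup_{\sigma>0}\{C\sigma\log(2+1/\sigma)-c_0M\sigma^2\}
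\le CM^{-1}\log^2M .
\]
Since $m\cdot\psi^\circ=0$, we obtain
$F(\epsilon)\le H_0(m)+CM^{-1}\log^2M+C\epsilon M$. Take
$M=\epsilon^{-1/2}\log(1/\epsilon)$. \qed

\subsection{Two Lemmas for the Table Model}

In this model $\cK_t^0=\{k_t\}$ and $\Gamma^0_a(t)=\Ent(k_t)+k_t\cdot a$. The
functions $g$, $k_t$ and $q_s(t)$ are smooth and bounded away from zero on
$\Theta$. Every $\dot\phi$ is a rational function of $t$. By
Lemma~\ref{l:dual}, $\int gk_t\,dt=m$. Since
$-K_{t,b}\cdot\log k_t=\Ent(k_t)-\sum_sN_sb_s^\top\log q_s(t)$, we have,
uniformly over states,
\begin{equation}\label{e:taylor}
K_{t,b}\cdot(a-\log k_t)=\Gamma_a^0(t)+\ell(t)^\top b+O(|b|^2).
\end{equation}

\begin{lemma}\label{l:exp}
Suppose that under a prior $G'$ the pair $(\theta,W)$ has density
$g(t)k_t(w)\{1+O(\varepsilon)\}$ uniformly, that $\E|b|^2=O(\varepsilon^2)$, and
that $m_{G'}=m+O(\varepsilon^2)$. Then
$h(J_{G'})=H_0(m)+\E\{\ell(\theta)^\top b\}+O(\varepsilon^2)$.
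\end{lemma}

\begin{proof}
The relative entropy of $J_{G'}$ from the density $g(t)k_t(w)$ is at most the
$\chi^2$-divergence, which is $O(\varepsilon^2)$. Therefore
$h(J_{G'})=-\E\log\{g(\theta)k_\theta(W)\}-\Ent(m)+O(\varepsilon^2)$. Write
\[
-\log\{g(t)k_t(w)\}=\Lambda^0(a)-a(w)+\{a(w)-\log k_t(w)-\Gamma_a^0(t)\},
\]
and apply \eqref{e:taylor} and Lemma~\ref{l:dual}(d).
\end{proof}

\begin{lemma}\label{l:irr}
No block $\ell_s$ of $\ell$ is a rational function on the interior of $\Theta$.
Neither is $q'(t)^\top\ell(t)$, where $q'$ is the Jacobian of
$q=(q_1,\ldots,q_S)$.
\end{lemma}

\begin{proof}
We have
$q_s'(t)^\top\ell_s(t)=N_s\nabla\Ent(q_s(t))+\text{a rational function}$. It
suffices to show that $\sum_{s\in A}N_s\nabla\Ent(q_s(t))$ is not rational for a
nonempty set $A$ of sources. If it were, analytic continuation would make it
rational on the whole open simplex. Choose an interior point $t_0$ where the
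denominator is nonzero, and a vertex $t_1$. Along
$t=(1-\delta)t_1+\delta t_0$, all but one of the coordinates of each $q_s(t)$
vanish linearly as $\delta\downarrow0$. The derivative in $\delta$ of
$\sum_{s\in A}N_s\Ent(q_s(t))$ is then asymptotic to a positive multiple of
$\log(1/\delta)$. No rational function of $\delta$ behaves in this way.
\end{proof}

\subsection{Proofs of Theorem~\ref{t:price}(ii) and Corollary~\ref{c:law}}

For $\psi\in\Psi_+$, the point $b=0$ is an interior minimizer of
$K_{t,b}\cdot\psi$. Hence $\dot\psi=0$ and $A_\psi\succeq0$. If $\psi$ is
strict, then $A_\psi\succeq c_0\,\mathrm{Id}$, and $0<I_\psi<\infty$ by
Lemma~\ref{l:irr}.

\medskip\noindent\emph{Step 1: upper bound.}
Fix a strict $\psi$. Let $\phi$ attain $I_\psi$, and put
$\ell_\phi=\ell+\dot\phi$ and $c=a+\phi-M\psi$. Since
$\Ent(k)\le-k\cdot\log k_t$ for every law $k$, \eqref{e:taylor} gives
\[
\Gamma_c(t)\le\Gamma^0_a(t)
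+\max_b\{\ell_\phi(t)^\top b+C|b|^2-MK_{t,b}\cdot\psi\}.
\]
For large $M$, strictness makes the expression in braces negative unless
$|b|\le C/M$. The maximum is therefore at most
$\ell_\phi^\top A_\psi^{-1}\ell_\phi/(4M)+O(M^{-2})$, uniformly in $t$. Thus
$\Lambda(c)\le\Lambda^0(a)+I_\psi/(4M)+O(M^{-2})$. Since $m\cdot c=m\cdot a$,
\[
F(\epsilon)\le H_0(m)+\frac{I_\psi}{4M}+\epsilon M\|\psi\|_m+O(\epsilon+M^{-2}).
\]
Take $M=\{I_\psi/(4\epsilon\|\psi\|_m)\}^{1/2}$, and then the infimum over
$\psi$. This gives
$\limsup_{\epsilon\downarrow0}\{F(\epsilon)-H_0(m)\}/\sqrt\epsilon
\le\kappa<\infty$.

\medskip\noindent\emph{Step 2: the dual form of $\kappa$.}
Let $\mathcal F$ be the space of bounded Borel maps $\beta:\Theta\to\mathbb B$
with $\int\dot\phi^\top\beta\,g\,dt=0$ for all $\phi\in\Psi_0$. Define
\[
\gamma(\beta)=\int\ell^\top\beta\,g\,dt,\quad
\sigma_\psi(\beta)=\int\beta^\top A_\psi\beta\,g\,dt,\quad
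\nu(\beta)=\max_{\psi\in\Psi_+,\ \|\psi\|_m\le1}\sigma_\psi(\beta),
\]
and $\bar\kappa=\sup\{\gamma(\beta):\beta\in\mathcal F,\ \nu(\beta)<1\}$. For a
strict $\psi$, let $\beta_\psi=A_\psi^{-1}\ell_\phi/2$, with $\phi$ as in
Step~1. The normal equations for $I_\psi$ show that $\beta_\psi\in\mathcal F$,
$\gamma(\beta_\psi)=I_\psi/2$ and $\sigma_\psi(\beta_\psi)=I_\psi/4$. In
particular $\bar\kappa>0$.

We show that $\bar\kappa\ge\kappa$, and may assume $\bar\kappa<\infty$. By
homogeneity, $\gamma-\nu\le\bar\kappa^2/4$ on $\mathcal F$. The function
$\gamma(\beta)-\sigma_\psi(\beta)$ is continuous, concave in $\beta$ and affine
in $\psi$, and $\psi$ ranges over a compact convex set. The minimax theorem of
\citet{sion} gives $\psi^*\in\Psi_+$ with $\|\psi^*\|_m\le1$ and
$\gamma-\sigma_{\psi^*}\le\bar\kappa^2/4$ on $\mathcal F$. For $\delta>0$, the
statistic $\psi=\psi^*+\delta\psi^\circ$ is strict and
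$\sigma_\psi\ge\sigma_{\psi^*}$. Evaluating at $\beta_\psi$ gives
$I_\psi\le\bar\kappa^2$. Hence
$\kappa^2\le(1+\delta\|\psi^\circ\|_m)\bar\kappa^2$. Let $\delta\downarrow0$.

\medskip\noindent\emph{Step 3: lower bound.}
Fix $\beta\in\mathcal F$ with $\nu(\beta)<1$, and put
$\varepsilon=\sqrt\epsilon$. We construct a prior that hides the shift
$\varepsilon\beta(t)$. Take bounded Borel functions $g_1,g_2:\Theta\to\R$ and
$\beta_2:\Theta\to\mathbb B$. Take also a finite measure $\mu$ on $\cU$ whose
$\theta$-marginal has a bounded density. Consider the measure on states under
which
\[
t\text{ has density }g+\varepsilon g_1+\varepsilon^2g_2,\qquad
b=\varepsilon\beta(t)+\varepsilon^2\beta_2(t),
\]
and add $\varepsilon^2\mu$ to it. For small $\varepsilon$ this is a positive
measure on $\cU$. Its $W$-marginal is
$m+\varepsilon v_1+\varepsilon^2(v+v')+O(\varepsilon^3)$, where for every
$\phi\in\R^\cW$,
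\begin{align*}
v_1\cdot\phi&=\int(g_1\,k_t\cdot\phi+g\,\dot\phi^\top\beta)\,dt,\\
v\cdot\phi&=\int(g_1\,\dot\phi^\top\beta+g\,\beta^\top A_\phi\beta)\,dt,\\
v'\cdot\phi&=\int(g_2\,k_t\cdot\phi+g\,\dot\phi^\top\beta_2)\,dt
+\int K_u\cdot\phi\,d\mu(u).
\end{align*}
The vectors $\int g_1k_t\,dt$ fill $\Psi_0^\perp$. Since $\beta\in\mathcal F$,
we can choose $g_1$ so that $v_1=0$.

As $(g_2,\beta_2,\mu)$ varies, $v'$ ranges over a convex cone $\mathcal D$. A
vector $\psi$ satisfies $v'\cdot\psi\ge0$ on $\mathcal D$ exactly when
$k_t\cdot\psi=0$, $\dot\psi=0$ and $K_u\cdot\psi\ge0$ everywhere. For the last
condition, take $\mu$ uniform on a small ball of $t$ with the $Q_s$ fixed, and
use continuity. So the dual cone of $\mathcal D$ is $\Psi_+$. On $\Psi_+$ we
have $v\cdot\psi=\sigma_\psi(\beta)$. The minimax theorem gives
\[
\inf_{v'\in\mathcal D}\|v+v'\|_*
=\max_{\psi\in\Psi_+,\ \|\psi\|_m\le1}v\cdot\psi=\nu(\beta)<1 .
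\]
Choose $(g_2,\beta_2,\mu)$ with $\|v+v'\|_*<1$, and normalize the measure to a
prior $G'$. Up to $O(\varepsilon^3)$, normalization removes from $v+v'$ its
$\|\cdot\|_*$-orthogonal projection on $m$, which does not increase the norm.
Thus $\|m_{G'}-m\|_*\le\epsilon$ for small $\epsilon$.

For every $c$ we now have $-m\cdot c+\epsilon\|c\|_m\ge-m_{G'}\cdot c$. By
Lemma~\ref{l:dual}(b), $F(\epsilon)\ge h(J_{G'})-O(\epsilon)$. The prior $G'$
satisfies the conditions of Lemma~\ref{l:exp}, and
$\E\{\ell(\theta)^\top b\}=\varepsilon\gamma(\beta)+O(\varepsilon^2)$. Hence
\[
F(\epsilon)\ge H_0(m)+\sqrt\epsilon\,\gamma(\beta)-O(\epsilon).
\]
Taking the supremum over $\beta$ gives
$\liminf\{F(\epsilon)-H_0(m)\}/\sqrt\epsilon\ge\bar\kappa$. With Steps 1 and 2,
the limit exists and equals $\kappa=\bar\kappa\in(0,\infty)$. \qed

\begin{proof}[Proof of Corollary~\ref{c:law}]
We have $\Delta_p(\zeta)\sim\kappa\sqrt\zeta\,p^{3/4}$ and $r_p=o(p^{3/4})$.
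Apply Theorem~\ref{t:mod}(i) with $\zeta>x^2/\kappa^2$, and
Theorem~\ref{t:mod}(ii) with $\zeta<x^2/\kappa^2$, each with $\delta$ small
enough. Then let $\zeta\to x^2/\kappa^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:one}}

Suppose first that $N_s=1$. Let $\beta$ be zero outside block $s$. In block $s$,
let it be the residual of $\ell_s$ after projection in $L^2(g)$ on the
finite-dimensional space $\{\dot\phi_s:\phi\in\R^\cW\}$. It is bounded, and
$\int\ell^\top\beta\,g\,dt>0$ by Lemma~\ref{l:irr}. Draw $t$ from $g$ and set
$b=\varepsilon\beta(t)$. Since $K_{t,b}$ is affine in $b_s$, the law of $W$ is
exactly $m$. By Lemma~\ref{l:exp}, the conditional entropy exceeds $H_0(m)$ for
small $\varepsilon>0$.

Suppose now that $n=1$. Let $\xi$ be a smooth vector field with compact support
in the interior of $\Theta$. Draw $t$ from $g$, give the sources the laws
$q_s(t)$, and give the target the parameter $\theta=t+\varepsilon\xi(t)$. The
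law of $W$ is affine in the target law. It therefore equals $m$, provided that
$\xi$ is orthogonal in $L^2(g)$ to a certain finite set of rational vector
fields, namely the coordinate vectors multiplied by the entries of
$\bigotimes_sq_s(t)^{\otimes N_s}$. By Lemma~\ref{l:irr}, $q'^\top\ell$ is not
in their span. So we can choose such a $\xi$ with
$\int\ell^\top q'\xi\,g\,dt<0$.

For small $\varepsilon$, the map $t\mapsto t+\varepsilon\xi(t)$ is a
diffeomorphism of $\Theta$, and $\theta$ has density $g\{1+O(\varepsilon)\}$.
The shift is $b=q(t)-q(\theta)=-\varepsilon q'(t)\xi(t)+O(\varepsilon^2)$.
Lemma~\ref{l:exp} gives
\[
H(m)\ge H_0(m)-\varepsilon\int\ell^\top q'\xi\,g\,dt-O(\varepsilon^2)>H_0(m)
\]
for small $\varepsilon>0$. \qed

\end{document}
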